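# Stochastic DCA with Optimal Variance Reduction: Square-Root Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the gradient complexity of difference-of-convex (DC) programs whose second component contains an average of $N$ convex $L$-smooth functions. Let $\rho$ be the strong convexity modulus of the decomposition, and let $\kappa=L/\rho\ge1$. The best known variance-reduced DC algorithm (DCA) uses order $\sqrt N\kappa$ gradients per convex subproblem, so it gains nothing over the deterministic DCA once $\kappa\ge\sqrt N$. We show that order $\min\{N,\sqrt{N\kappa}\}$ gradients suffice, and we prove a matching lower bound for all randomized methods. This gives the optimal complexity, up to absolute constants, for three measures of criticality. Two of them need no smoothness of the regularizers. Almost sure subsequential convergence to critical points is preserved.

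**Keywords:** DC programming, DCA, variance reduction, condition number, lower complexity bound

## 1. Introduction

This paper studies the DC program

$$(P)\qquad \min\{F(x)=G(x)-H(x)+r_1(x)-r_2(x): x\in\mathbb R^n\},\qquad H=\frac1N\sum_{i=1}^Nh_i .$$

Here $G$ and the $h_i$ are finite convex functions, $r_1$ and $r_2$ are proper lower semicontinuous convex functions, and each $\nabla h_i$ is $L$-Lipschitz on $\operatorname{dom}r_1$. We write $g=G+r_1$ and $h=H+r_2$.

The standard DCA (Pham Dinh and Le Thi, 1997) linearizes $h$ and minimizes the resulting convex function. Each such subproblem costs $N$ gradients to build. We ask how far this cost can be reduced.

**Related works and motivation.** Let $\rho$ be the sum of the convexity moduli of the components, and let $\kappa=L/\rho$. Le Thi, Luu, Le and Pham Dinh (2022, Theorem 2) analyzed DCA-SVRG with inner-loop length $M$ and minibatch size $b\gtrsim\kappa^2M^2$. They proved that limit points are almost surely critical. For smooth $r_2$, they obtained the gradient complexity $\mathcal O(N^{2/3}\epsilon^{-2})$.

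Nguyen et al. (2025) lowered $N^{2/3}$ to $N^{1/2}$ with DCA-PAGE, following a special case due to Phan et al. (2024). Their refresh probability $p$ must satisfy $pb\gtrsim(1-p)\kappa^2$. Peng, Tang and Jia (2026) proved that $N^{1/2}$ is optimal for sums of individually smooth functions, which settles the case $\kappa\asymp1$.

Both conditions on $b$ become expensive when $\kappa$ is large, for instance when the $h_i$ are smoothed maxima. Adding a quadratic to both components does not remove the loss. If $G=\frac\rho2\|\cdot\|^2$, $r_1=r_2=0$ and the initial objective gap is $\Delta$, the best of these bounds and that of the deterministic DCA is

$$\mathcal O\big(N+\min\{N\rho,\sqrt NL\}\,\Delta\epsilon^{-2}\big).$$

**Contribution of the paper.** For $\rho\le L$, we show that the correct order is

$$N+\min\{N\rho,\sqrt{NL\rho}\}\,\Delta\epsilon^{-2}.$$

Theorem 1 proves the upper bound for the whole class $(P)$, under the standing assumptions of Le Thi et al. (2022). Theorem 4 proves the matching lower bound. For $\kappa\ge1$, the numbers of gradients per subproblem compare as follows. The two middle rows are obtained by optimizing under the conditions above and capping at $N$.

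| Method | Gradients per subproblem | At $\kappa=\sqrt N$ |
|---|---|---|
| DCA | $N$ | $N$ |
| DCA-SVRG | $\min\{N,(N\kappa)^{2/3}\}$ | $N$ |
| DCA-PAGE | $\min\{N,\sqrt N\kappa\}$ | $N$ |
| This paper (optimal) | $\min\{N,\sqrt{N\kappa}\}$ | $N^{3/4}$ |

The order improves throughout the range $1\ll\kappa\ll N$. At its two ends, no improvement is possible.

**Comparison with related works.** Our estimator is PAGE (Li et al., 2021), a loopless form of SARAH (Nguyen et al., 2017), with independent sampling. The stochastic DCA analyses above bound the variance by the squared step length. We also bound it by the Bregman divergence of $H$, which is part of the decrease achieved by a DCA step. Bregman bounds on the variance are classical in convex optimization (Johnson and Zhang, 2013). This part of the decrease has been used for the deterministic DCA by Abbaszadehpeivasti et al. (2024).

The usual inequality between gradient differences and Bregman divergences can fail when smoothness holds only on a convex subset (Drori, 2018). We recover it on average by taking a random step. Damped DCA steps appear in Chayti and Jaggi (2025). Random points on a step are used for another purpose by Cutkosky et al. (2023).

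Our lower bound uses a chain as in Carmon et al. (2020), with hidden directions for each component as in Woodworth and Srebro (2016). As in Peng et al. (2026), threshold gates make every stage cost order $N$ queries. The new feature is a link whose upper and lower curvatures are of orders $a$ and $N/a$, for any $a\in[1,\sqrt N]$.

Unequal curvature bounds have also been studied for convex sums (Allen-Zhu, 2018) and for weakly convex ones (Zhou and Gu, 2019; Condat and Richtárik, 2025). In those works the objective has little negative curvature. Here the negative curvature may dominate.

## 2. Background

Put $X=\operatorname{dom}r_1$ and $[N]=\{1,\dots,N\}$, and let $F=+\infty$ outside $X$. A function is *$L$-smooth on $X$* if it is differentiable on an open set containing $X$ and its gradient is $L$-Lipschitz on $X$. A function $f$ is *$\rho$-convex* if $f-\frac\rho2\|\cdot\|^2$ is convex.

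As in Le Thi et al. (2022), we assume that the $h_i$ are $L$-smooth on $X$, that $X\subset\operatorname{dom}\partial r_2$, and that $\alpha=\inf F$ is finite. We are given $x^0\in X$ with $F(x^0)-\alpha\le\Delta$. We fix any $\rho_g,\rho_h\ge0$ such that $g$ is $\rho_g$-convex and $h$ is $\rho_h$-convex. The value zero is always allowed.

To include the setting of Nguyen et al. (2025), let $\bar L>0$ satisfy

$$\frac1N\sum_{i=1}^N\|\nabla h_i(x)-\nabla h_i(z)\|^2\le\bar L^2\|x-z\|^2\qquad(x,z\in X).\tag{1}$$

We may assume $\bar L\le L\le\sqrt N\bar L$, because $L$ is a valid value of $\bar L$ and $\sqrt N\bar L$ is a valid value of $L$. For $\mu>0$, define

$$\Pi(\mu)=\min\Big\{N,\ \sqrt{NL/\mu},\ \sqrt N\,\bar L/\mu\Big\}.$$

A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$. We use three approximate versions of this notion.

- The point $x$ is *$\epsilon$-critical* if $\operatorname{crit}(x):=\operatorname{dist}(\partial g(x),\partial h(x))\le\epsilon$. This is the measure of Le Thi et al. (2022).
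- When both components are nonsmooth, one may ask that $\operatorname{dist}(\partial g(z),\partial h(x))$ be small for two nearby points $x,z$ (Sun and Sun, 2023).
- The decrease predicted by an exact DCA subproblem at $x$ (cf. Yurtsever and Sra, 2022) is
$$\operatorname{gap}(x)=\inf_{\zeta\in\partial h(x)}\ \sup_u\,\{g(x)-g(u)+\langle\zeta,u-x\rangle\}.$$

Our gap linearizes $h$ at $x$ itself. The gap of Nguyen et al. (2025) linearizes at the preceding iterate, and it vanishes along any exact DCA run, as Chayti and Jaggi (2025) observe.

Finally, let $D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$. If $f$ is convex and $L$-smooth on all of $\mathbb R^n$, then (Nesterov, 2004, Theorem 2.1.5)

$$\|\nabla f(z)-\nabla f(x)\|^2\le2L\,D_f(z,x).\tag{2}$$

## 3. Stochastic DCA with Optimal Variance Reduction

Algorithm 1 has two options for the step. The *random step* needs only the assumptions of Section 2. The *full step* is allowed when the $h_i$ are $L$-smooth on $\mathbb R^n$.

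With $\gamma=0$, the subproblems have the same form as those of DCA-SVRG. Taking $\gamma>0$ amounts to adding $\frac\gamma2\|\cdot\|^2$ to both components.

---

**Algorithm 1** Relaxed DCA-PAGE

**Initialization:** $x^0\in X$, $\gamma\ge0$, $p\in(0,1]$, a step option, and $v^0=\nabla H(x^0)$.

**For** $t=0,1,2,\dots$

1. Choose $y^t\in\partial r_2(x^t)$ and solve
$$z^t\in\arg\min_x\Big\{g(x)+\frac\gamma2\|x-x^t\|^2-\langle v^t+y^t,x\rangle\Big\}.$$
2. Draw $s_t$ uniformly from $[0,1]$ (random step), or take $s_t=1$ (full step). Set $x^{t+1}=x^t+s_t(z^t-x^t)$.
3. With probability $p$, set $v^{t+1}=\nabla H(x^{t+1})$. Otherwise, put each $i\in[N]$ in $I_t$ independently with probability $p$, and set
$$v^{t+1}=v^t+\frac1{pN}\sum_{i\in I_t}\big(\nabla h_i(x^{t+1})-\nabla h_i(x^t)\big).$$

---

All draws are independent, and all selections are measurable. The subproblem has a solution whenever $\rho_g+\rho_h+\gamma>0$. This is clear if $\rho_g+\gamma>0$, and otherwise it follows from $g\ge h+\alpha$.

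**Theorem 1** *Let $\mu=\rho_g+\rho_h+\gamma>0$ and $p=\min\{1,12\,\Pi(\mu)/N\}$. Then $T$ iterations of Algorithm 1 use at most $N+36\,\Pi(\mu)T$ gradients in expectation, and the following statements hold.*

1. *The values $F(x^t)$ converge almost surely.*
2. *$\sum_{t\ge0}\mathbb E\|x^{t+1}-x^t\|^2\le\sum_{t\ge0}\mathbb E\|z^t-x^t\|^2\le24\Delta/\mu$, and*
$$\sum_{t\ge0}\mathbb E\operatorname{dist}\big(\partial g(z^t),\partial h(x^t)\big)^2\le36\mu\Delta .$$
3. *Almost surely, every limit of a subsequence of $\{x^t\}$ along which $y^t$ is bounded is a critical point.*
4. *If $\mu=\rho_g$, then $\sum_{t\ge0}\mathbb E\operatorname{gap}(x^t)\le14\Delta$.*
5. *If $h$ is $\mu$-smooth on $X$, then $\sum_{t\ge0}\mathbb E\operatorname{crit}(z^t)^2\le121\mu\Delta$. If $g$ is $\mu$-smooth on $X$, the same bound holds with $x^t$ in place of $z^t$.*
6. *With the full step and $\gamma=0$, if $h$ is $L_h$-smooth on $\mathbb R^n$, then $\sum_{t\ge0}\mathbb E\operatorname{crit}(z^t)^2\le(2\mu+16L_h)\Delta$.*

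The proof uses the following substitute for (2), which is proved in the appendix. Let $\mathsf P$ be the orthogonal projector onto the subspace parallel to the affine hull of $X$.

**Lemma 2** *Let $f$ be convex and $L$-smooth on $X$. For $x,z\in X$ and $x_s=x+s(z-x)$,*

$$\int_0^1\|\mathsf P(\nabla f(x_s)-\nabla f(x))\|^2\,ds\le8L\int_0^1D_f(x_s,x)\,ds .$$

**Proof of Theorem 1.** An iteration uses at most $pN+2pN\le36\,\Pi(\mu)$ gradients in expectation, which gives the count.

Let $\mathbb E_t$ denote expectation conditional on everything up to the computation of $z^t$. We omit the index $t$ when no confusion can arise, and put

$$d=z-x,\qquad e=\mathsf P(v-\nabla H(x)),\qquad\zeta=\nabla H(x)+y\in\partial h(x).$$

Optimality of $z$ gives $v+y-\gamma d\in\partial g(z)$. The set $\partial g(z)$ is invariant under adding vectors of $\ker\mathsf P$. Hence

$$\xi:=\zeta+e-\gamma d\in\partial g(z).\tag{3}$$

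*Decrease of the objective.* Define

$$\Gamma=g(x)-g(z)+\langle\xi,d\rangle,\qquad D(s)=h(x+sd)-h(x)-s\langle\zeta,d\rangle .$$

The subgradient inequalities for $g$, $h$ and $r_2$ give, respectively,

$$\Gamma\ge\frac{\rho_g}2\|d\|^2,\qquad D(s)\ge\frac{\rho_h}2s^2\|d\|^2,\qquad D(s)\ge D_H(x+sd,x).$$

By convexity, $g(x+sd)-g(x)\le s(\langle\xi,d\rangle-\Gamma)$ for $s\in[0,1]$. Therefore

$$F(x+sd)\le F(x)+s\langle e,d\rangle-s(\Gamma+\gamma\|d\|^2)-D(s).$$

Set $W=\mathbb E_t[s_t(\Gamma+\gamma\|d\|^2)+D(s_t)]$. For both options, $\mathbb Es_t\ge\frac12$ and $\mathbb Es_t^2\ge\frac13$. Thus

$$W\ge\frac\mu6\|d\|^2,\qquad W\ge\frac\Gamma2,\qquad W\ge\mathbb E_tD_H(x^{t+1},x^t).\tag{4}$$

Since $\|e\|\|d\|\le\frac\mu{12}\|d\|^2+\frac3\mu\|e\|^2$, we obtain

$$\mathbb E_tF(x^{t+1})\le F(x^t)-\frac W2+\frac3\mu\|e\|^2.\tag{5}$$

*Error of the estimator.* Let $\delta_i=\mathsf P(\nabla h_i(x^{t+1})-\nabla h_i(x^t))$ and $K=\min\{L,\bar L^2/\mu\}$. Apply Lemma 2 to each $h_i$ for the random step, or (2) for the full step. Together with (1) and (4), this gives

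$$\mathbb E_t\frac1N\sum_i\|\delta_i\|^2\le\min\big\{8L\,\mathbb E_tD_H(x^{t+1},x^t),\ \bar L^2\|d\|^2\big\}\le8KW .$$

If the full gradient is computed, then $e^{t+1}=0$. Otherwise,

$$e^{t+1}=e^t+\frac1N\sum_i\Big(\frac{1_{\{i\in I_t\}}}p-1\Big)\delta_i .$$

Given the past and $s_t$, the coefficients in parentheses are independent and centered, with variance at most $1/p$. It follows that

$$\mathbb E_t\|e^{t+1}\|^2\le(1-p)\|e^t\|^2+\frac{8K}{pN}W .$$

Note that $\Pi(\mu)=\min\{N,\sqrt{NK/\mu}\}$. If $p<1$, we therefore have $p^2N=144K/\mu$, and so

$$\mathbb E_t\|e^{t+1}\|^2\le(1-p)\|e^t\|^2+\frac{p\mu}{18}W.\tag{6}$$

If $p=1$, then (6) holds because its left side is zero.

*The Lyapunov sequence.* Define

$$V_t=F(x^t)-\alpha+\frac4{p\mu}\|e^t\|^2,\qquad\mathcal E_t=\frac{W_t}4+\frac{\|e^t\|^2}\mu .$$

By (5), (6) and $\frac12-\frac29\ge\frac14$, we have $\mathbb E_tV_{t+1}\le V_t-\mathcal E_t$. So $V_t$ is a nonnegative supermartingale with $V_0\le\Delta$. Summing, and using (4), we get

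$$\sum_{t\ge0}\mathbb E\,\mathcal E_t\le\Delta,\qquad\|d^t\|^2\le\frac{24\,\mathcal E_t}\mu,\qquad\|e^t\|^2\le\mu\,\mathcal E_t.\tag{7}$$

In particular, $d^t\to0$ and $e^t\to0$ almost surely. We now prove the six statements.

1. The supermartingale $V_t$ converges almost surely. Since $e^t\to0$, so does $F(x^t)$.

2. The first bound follows from (7) and $s_t\le1$. By (3), the distance in the second bound is at most $\|e\|+\gamma\|d\|\le6\sqrt{\mu\mathcal E_t}$.

3. Fix an outcome on which $d^t\to0$ and $e^t\to0$. Suppose that $x^{t_k}\to x^*$ and that $y^{t_k}$ is bounded. Subgradients of the finite convex function $H$ are locally bounded. Passing to a further subsequence, we may thus assume $\zeta^{t_k}\to\zeta^*$. Then $z^{t_k}\to x^*$ and $\xi^{t_k}\to\zeta^*$. The graphs of $\partial g$ and $\partial h$ are closed, so $\zeta^*\in\partial g(x^*)\cap\partial h(x^*)$.

4. Here $\gamma=0$, so $\zeta=\xi-e$. For every $u$, the $\mu$-convexity of $g$ and (3) give
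$$\begin{aligned}g(x)-g(u)+\langle\zeta,u-x\rangle&\le\Gamma-\langle e,u-x\rangle-\frac\mu2\|u-z\|^2\\&\le\Gamma+\|e\|\|d\|+\frac{\|e\|^2}{2\mu}.\end{aligned}$$
By (4) and (7), the last expression is at most $(8+5+\frac12)\mathcal E_t$.

5. In the first case, $\operatorname{crit}(z)\le\|\xi-\nabla h(z)\|$ and $\zeta=\nabla h(x)$. In the second case, $\operatorname{crit}(x)\le\|\nabla g(x)-\zeta\|$ and $\xi=\nabla g(z)$. In either case, (3) bounds the norm by $\|e\|+(\gamma+\mu)\|d\|\le11\sqrt{\mu\mathcal E_t}$.

6. Now $W\ge D_h(z,x)$. By (2) and (3),
$$\operatorname{crit}(z)^2\le2\|e\|^2+2\|\nabla h(z)-\nabla h(x)\|^2\le2\|e\|^2+4L_hW\le(2\mu+16L_h)\mathcal E_t .$$

Summing with (7) completes the proof. ∎

**Remark 3** *Two comparisons in the measure of Le Thi et al. (2022).*

i. Let $r_2$ be $L_{r_2}$-smooth on $X$. Statement 5 with $\mu=\bar L+L_{r_2}$ gives the gradient complexity $\mathcal O(N+\sqrt N\bar L\Delta\epsilon^{-2})$. Unlike the bounds stated for DCA-SVRG and DCA-PAGE, it does not depend on $L_{r_2}$.

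ii. Let $r_2=0$, $\bar L=L$ and $\kappa\ge1$, with globally smooth $h_i$, and suppose that no quadratic may be added to the subproblems. Statement 6 requires $\mathcal O(L\Delta\epsilon^{-2})$ subproblems and $\mathcal O(N+\sqrt{N\kappa}\,L\Delta\epsilon^{-2})$ gradients. The analysis of Nguyen et al. (2025, Theorem 8) gives $\mathcal O(\kappa L\Delta\epsilon^{-2})$ subproblems, each at the cost shown in the table.

## 4. A Matching Lower Bound

A *method with budget $Q$* is a randomized algorithm, defined in every dimension, that knows $G,r_1,r_2,x^0$ and all the constants. It makes at most $Q$ adaptive queries $(i,x)$, each answered by $(h_i(x),\nabla h_i(x))$. Its query points, its output and its other computations are unrestricted. In particular, convex subproblems are free.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$, $0<\bar L\le L\le\sqrt N\bar L$, $\mu>0$ and $0<\epsilon^2\le\mu\Delta/2$. Consider the problems of Section 2 with these constants in which*

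$$x^0=0,\qquad G=\tfrac\mu2\|\cdot\|^2,\qquad r_1=0,\qquad r_2=\tfrac\lambda2\|\cdot\|^2\quad(0\le\lambda\le\mu),$$

*and $h$ is $2\mu$-smooth. Suppose that, on each of them, a method with budget $Q$ outputs a point with $\|\nabla F\|\le\epsilon$ with probability at least $2/3$. Then*

$$Q\ge c\,\big(N+\Pi(\mu)\,\mu\Delta\epsilon^{-2}\big).$$

Theorems 1 and 4 together determine the complexity of $(P)$.

**Corollary 5** *Let $\mu>0$ and $0<\epsilon^2\le\mu\Delta/8$. Consider the following tasks.*

- *(A) With no further assumption, find $x,z$ such that $\|x-z\|\le\epsilon/\mu$ and $\operatorname{dist}(\partial g(z),\partial h(x))\le\epsilon$.*
- *(B) Given that $g$ is $\mu$-convex, find $x$ such that $\operatorname{gap}(x)\le\epsilon^2/\mu$.*
- *(C) Given that a specified one of $g,h$ is $\mu$-smooth on $X$, find an $\epsilon$-critical point.*

*For each task, the least budget that guarantees success with probability $2/3$ is*

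$$\Theta\Big(N+\min\big\{N\mu,\ \sqrt{NL\mu},\ \sqrt N\bar L\big\}\frac\Delta{\epsilon^2}\Big).$$

*Algorithm 1 attains this order with $\mathcal O(\mu\Delta\epsilon^{-2})$ convex subproblems.*

We first describe the hard functions. Let $\phi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $\phi\in C^2$ and $0\le\phi'\le2$. Put $\sigma(w)=\phi(4w-1)$. Thus $\sigma(w)=0$ for $w\le\frac14$, $\sigma(w)=1$ for $w\ge\frac12$, and $0\le\sigma'\le8$.

Fix integers $J,m\ge1$ and a number $a\in[1,\sqrt N]$. Split $\mathbb R^{JNm}$ into blocks of dimension $m$, indexed by $(j,i)\in[J]\times[N]$. Choose a coordinate vector $u_{ji}$ in each block, and set $w_{ji}(x)=\sqrt N\langle u_{ji},x\rangle$. Define

$$\psi_1=2,\qquad\psi_{j+1}(x)=\frac{12}N\sum_{i=1}^N\sigma(w_{ji}(x))-7\qquad(j\in[J]),$$

$$k_i(x)=\sum_{j=1}^J\int_0^{w_{ji}(x)}\phi\Big(\psi_j(x)+\frac\theta a\Big)\,d\theta .$$

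The function $\psi_{j+1}$ acts as a gate, which stays closed until more than half of the directions at level $j$ have been used. Finally, for $R>0$, put

$$\chi(x)=\phi\Big(2-\frac{\|x\|^2}{R^2}\Big),\qquad f_i=\frac12\|\cdot\|^2-\chi k_i,\qquad f=\frac1N\sum_if_i .$$

The next two lemmas are proved in the appendix.

**Lemma 6** *There are absolute constants $C_0,C_1$ such that, for $R=C_1\sqrt{NJ}$ and every choice of the $u_{ji}$:*

1. *$-C_0(N/a)I\preceq\nabla^2f_i\preceq C_0aI$ and $\nabla^2f\succeq-C_0aI$ everywhere;*
2. *$f(0)-\inf f\le J/2$;*
3. *$\|\nabla f(x)\|\le10^{-3}$ implies $\|x\|<R$ and $\psi_{J+1}(x)\ge2$.*

**Lemma 7** *Take $R$ as in Lemma 6, $q=\lceil N/2\rceil$ and $m\ge128\,qJNR^2$. Draw the $u_{ji}$ independently and uniformly among the coordinate vectors of their blocks. A method making fewer than $qJ$ queries to the $f_i$ outputs a point with $\|\nabla f\|\le10^{-3}$ with probability at most $1/2$.*

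**Proof of Theorem 4.** We first show that $Q>N/4$. Take $n=1$ and $\lambda=0$. Choose an index $i^*$ and a sign uniformly at random. Let $h_{i^*}(x)=\pm2N\epsilon x$, and let the other $h_i$ vanish. Then $F(0)-\inf F=2\epsilon^2/\mu\le\Delta$, and no point satisfies $|F'|\le\epsilon$ for both signs. If $Q\le N/4$, the method queries $i^*$ with probability at most $\frac14$. Otherwise it learns nothing about the sign. Its success probability is thus at most $\frac14+\frac34\cdot\frac12<\frac23$.

For the main term, set

$$A=\frac12\min\Big\{\mu,\frac{\bar L^2}L\Big\},\qquad B=\min\Big\{\frac L2,NA\Big\}.$$

Then $A\le B\le NA$. Choose

$$a=\sqrt{\frac{NA}B},\qquad\beta=\frac1{C_0}\sqrt{\frac{AB}N},\qquad\ell=\frac{10^3\epsilon}\beta,\qquad J=\Big\lfloor\frac{\beta\Delta}{10^6\epsilon^2}\Big\rfloor .$$

We have $a\in[1,\sqrt N]$, $\beta C_0a=A$ and $\beta C_0N/a=B$. Suppose that $J\ge1$, and define

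$$h_i(x)=\frac A2\|x\|^2-\beta\ell^2f_i(x/\ell),\qquad\lambda=\mu-A .$$

By Lemma 6, $0\preceq\nabla^2h_i\preceq(A+B)I\preceq LI$ and $\nabla^2H\preceq2AI$. So the $h_i$ are convex and $L$-smooth, and $h$ is $2\mu$-smooth. Moreover,

$$\frac1N\sum_i(\nabla^2h_i)^2\preceq L\,\nabla^2H\preceq2AL\,I\preceq\bar L^2I .$$

Integration along segments and Jensen's inequality now give (1).

The objective is $F(x)=\beta\ell^2f(x/\ell)$. Hence $F(0)-\inf F\le\beta\ell^2J/2\le\Delta$, and $\|\nabla F(x)\|\le\epsilon$ if and only if $\|\nabla f(x/\ell)\|\le10^{-3}$. A query to $h_i$ is equivalent to a query to $f_i$. Lemma 7 therefore gives $Q\ge NJ/2$. This inequality also holds when $J=0$.

Finally, $N\bar L^2/L\ge\sqrt N\bar L$ implies

$$C_0N\beta=\min\big\{NA,\sqrt{NAL/2}\big\}\ge\tfrac12\,\mu\,\Pi(\mu).$$

Combining the two bounds on $Q$, we conclude that

$$10Q\ge N(J+2)\ge N+\frac{N\beta\Delta}{10^6\epsilon^2}\ge N+\frac{\Pi(\mu)\,\mu\Delta}{2\cdot10^6\,C_0\,\epsilon^2}.\qquad∎$$

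**Proof of Corollary 5.** For the upper bounds, use the random step. Take $\rho_g=\rho_h=0$ and $\gamma=\mu$ in tasks (A) and (C). Take $\rho_g=\mu$ and $\rho_h=\gamma=0$ in task (B).

Run $T=\lceil C\mu\Delta\epsilon^{-2}\rceil$ iterations, and output the relevant point or pair from a uniformly chosen iteration. For a large absolute constant $C$, statements 2, 4 and 5 of Theorem 1 and Markov's inequality bound the failure probability by $\frac16$. Aborting when the gradient count would exceed $6(N+36\,\Pi(\mu)T)$ adds at most $\frac16$.

For the lower bounds, consider the problems of Theorem 4. A solution of (A) satisfies $\|\nabla F(x)\|\le2\epsilon$. So does a solution of (B), since $\operatorname{gap}(x)=\|\nabla F(x)\|^2/(2\mu)$ on these problems. In both cases, apply Theorem 4 with accuracy $2\epsilon$. For (C), apply it with $\mu/2$ in place of $\mu$. Then both $g$ and $h$ are $\mu$-smooth, and $\Pi(\mu/2)\ge\Pi(\mu)$. ∎

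## 5. Applications to One-Sided Smoothness and Soft Clustering

### 5.1 Large Sums with Small Upper Curvature

Let $F=\frac1N\sum_iF_i$, where $-LI\preceq\nabla^2F_i\preceq\mu I$ and $\mu\le L$. This is $(P)$ with $G=\frac\mu2\|\cdot\|^2$, $r_1=r_2=0$, and the convex $2L$-smooth functions $h_i=G-F_i$. Conversely, the hard problems of Theorem 4 with $\bar L=L$ have this form, with $F_i=G-r_2-h_i$. For $\epsilon^2\le\mu\Delta/8$, the complexity of reaching $\|\nabla F\|\le\epsilon$ is therefore

$$\Theta\big(N+\min\{N\mu,\sqrt{NL\mu}\}\,\Delta\epsilon^{-2}\big).$$

At $\mu=L$, this recovers the bound of Peng et al. (2026). At $L=\sqrt N\mu$, the usual bounds for gradient descent and for PAGE are both of order $N\mu\Delta\epsilon^{-2}$, while the optimal order is $N+N^{3/4}\mu\Delta\epsilon^{-2}$.

### 5.2 Soft Clustering

Let $b_1,\dots,b_N$ be data in the unit ball. We seek centers $x=(x_1,\dots,x_k)$ in that ball which minimize

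$$-\frac\tau N\sum_{i=1}^N\log\sum_{l=1}^k\exp\Big(-\frac{\|x_l-b_i\|^2}{2\tau}\Big),\qquad0<\tau\le1 .$$

Take $G=\frac12\|x\|^2$ and $r_2=0$, let $r_1$ be the indicator of the constraints, and put

$$h_i(x)=\tau\log\sum_{l=1}^k\exp\Big(\frac{\|x\|^2-\|x_l-b_i\|^2}{2\tau}\Big).$$

Each $h_i$ is a smoothed maximum of convex quadratics, so it is convex. Its Hessian is a weighted mean of their Hessians plus $1/\tau$ times the covariance of their gradients. On $X$, this gives $L\le1+4/\tau$. Also $\rho_g=1$, and each subproblem is a projection.

For $\delta\le\Delta/8$, Algorithm 1 reaches a gap of $\delta$ with $\mathcal O(N+\sqrt{N/\tau}\,\Delta/\delta)$ gradients. With the same smoothness bound, the condition for DCA-PAGE calls for order $\min\{N,\sqrt N/\tau\}$ gradients per subproblem, compared with $\min\{N,\sqrt{N/\tau}\}$ here.

## 6. Conclusion

The Bregman divergence of $H$ contributes to the decrease of a DCA step, and it also controls the variance of a recursive gradient estimator. Using both facts lowers the cost of a subproblem to order $\min\{N,\sqrt{N\kappa}\}$ gradients. The resulting complexity is optimal for the three tasks of Corollary 5.

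We have assumed exact solutions of the subproblems, and the lower bound uses a dimension that grows with the parameters. We do not know whether the bound in Remark 3(ii) is optimal among methods that access $g$ only through $\mathcal O(L\Delta\epsilon^{-2})$ unmodified subproblems.

## Appendix

**Proof of Lemma 2.** The restriction of $f$ to the affine hull of $X$ has gradient $\mathsf P\nabla f$, which is $L$-Lipschitz on $X$. We may therefore assume that $X$ has nonempty interior and that $\mathsf P=I$. Both sides of the inequality are continuous in $(x,z)\in X\times X$, so we may take $x$ and $z$ in the interior.

Mollification preserves convexity and the Lipschitz constant near the segment $[x,z]$. It also approximates $f$ and $\nabla f$ uniformly on that segment. It thus suffices to treat $f\in C^2$ with $0\preceq\nabla^2f\preceq LI$ on the segment.

Put $d=z-x$, $u(s)=\nabla f(x_s)-\nabla f(x)$ and $c(s)=\langle d,\nabla^2f(x_s)d\rangle$. Then $u(0)=0$ and $\|u'(s)\|^2\le Lc(s)$. We follow the classical proof of Hardy's inequality. Integration by parts gives

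$$\int_0^1\|u\|^2ds=2\int_0^1(1-s)\langle u,u'\rangle\,ds\le2\Big(\int_0^1\|u\|^2ds\Big)^{1/2}\Big(\int_0^1(1-s)^2\|u'\|^2ds\Big)^{1/2}.$$

Hence $\int_0^1\|u\|^2ds\le4L\int_0^1(1-s)^2c(s)\,ds$. On the other hand, $D_f(x_s,x)=\int_0^s(s-\theta)c(\theta)\,d\theta$, so

$$\int_0^1D_f(x_s,x)\,ds=\frac12\int_0^1(1-\theta)^2c(\theta)\,d\theta .$$

The lemma follows. ∎

**Proof of Lemma 6.** All constants hidden in $\mathcal O(\cdot)$ are absolute, and matrix norms are operator norms.

*Statement 1.* We have

$$\nabla\psi_{j+1}=\frac{12}{\sqrt N}\sum_i\sigma'(w_{ji})u_{ji},\qquad\nabla^2\psi_{j+1}=12\sum_i\sigma''(w_{ji})u_{ji}u_{ji}^\top .$$

Both have norm $\mathcal O(1)$, and different levels involve orthogonal subspaces. For any numbers $c_j$, the matrices $\sum_jc_j\nabla\psi_j\nabla\psi_j^\top$ and $\sum_jc_j\nabla^2\psi_j$ therefore have norm $\mathcal O(\max_j|c_j|)$.

Put $\eta_{ji}=\psi_j+w_{ji}/a$, so that $\nabla\eta_{ji}=\nabla\psi_j+(\sqrt N/a)u_{ji}$. If $\Phi'=\phi$, then $k_i=a\sum_j(\Phi(\eta_{ji})-\Phi(\psi_j))$. Differentiating,

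$$\nabla k_i=\sqrt N\sum_j\phi(\eta_{ji})u_{ji}+a\sum_j\big(\phi(\eta_{ji})-\phi(\psi_j)\big)\nabla\psi_j,$$

$$\nabla^2k_i=M_i-a\sum_j\phi'(\psi_j)\nabla\psi_j\nabla\psi_j^\top+a\sum_j\big(\phi(\eta_{ji})-\phi(\psi_j)\big)\nabla^2\psi_j,$$

where $M_i=a\sum_j\phi'(\eta_{ji})\nabla\eta_{ji}\nabla\eta_{ji}^\top$. Thus $\|\nabla k_i\|=\mathcal O(\sqrt{NJ})$ and $\|\nabla^2k_i-M_i\|=\mathcal O(a)$. Moreover,

$$0\preceq M_i\preceq4a\sum_j\nabla\psi_j\nabla\psi_j^\top+\frac{4N}a\sum_ju_{ji}u_{ji}^\top .$$

The $u_{ji}$ are orthonormal and $1\le a\le\sqrt N$. Hence $\|M_i\|=\mathcal O(N/a)$ and $\|\frac1N\sum_iM_i\|=\mathcal O(a)$.

We now account for the cutoff. Since $k_i(0)=0$, we have $|k_i|=\mathcal O(R\sqrt{NJ})$ on the support of $\chi$. Also $\|\nabla\chi\|=\mathcal O(1/R)$ and $\|\nabla^2\chi\|=\mathcal O(1/R^2)$. The product rule gives

$$\|\nabla(\chi k_i)\|=\mathcal O(\sqrt{NJ}),\qquad\|\nabla^2(\chi k_i)-\chi\nabla^2k_i\|=\mathcal O(\sqrt{NJ}/R).$$

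Choose $C_1$ so large that the first quantity is at most $R-1$ and the second is at most $1$. Then $\|\nabla^2f_i+\chi M_i\|=\mathcal O(a)$. Since $0\le\chi\le1$, statement 1 follows from the bounds on $M_i$.

*Statement 2.* We have $f(0)=0$ and $|k_i|\le\sum_j|w_{ji}|$. Therefore

$$f\ge\frac1N\sum_{j,i}\Big(\frac12w_{ji}^2-|w_{ji}|\Big)\ge-\frac J2 .$$

*Statement 3.* Suppose that $\|\nabla f(x)\|\le10^{-3}$. By the choice of $C_1$, $\|\nabla f(x)\|\ge\|x\|-(R-1)$. Hence $\|x\|<R$, and $\chi=1$ near $x$.

Put $\nu_{ji}=\sqrt N\langle u_{ji},\nabla f(x)\rangle$, so that $\sum_{j,i}\nu_{ji}^2\le10^{-6}N$. Direct differentiation gives

$$\nu_{ji}=w_{ji}-\phi(\psi_j+w_{ji}/a)-12\,\omega_{j+1}\,\sigma'(w_{ji}),\tag{8}$$

where $\omega_{J+1}=0$ and

$$\omega_j=\frac1N\sum_i\int_0^{w_{ji}}\phi'(\psi_j+\theta/a)\,d\theta\qquad(j\in[J]).$$

If $w_{ji}<0$, then $\sigma'(w_{ji})=0$, and (8) gives $|w_{ji}|\le|\nu_{ji}|$. Only these indices contribute negatively to $\omega_j$. By the Cauchy–Schwarz inequality,

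$$\omega_j\ge-\frac2N\sum_i|\nu_{ji}|\ge-2\cdot10^{-3}.$$

Consequently, $-12\,\omega_{j+1}\sigma'(w_{ji})\le12\cdot0.002\cdot8<\frac14$ for all $j$ and $i$.

We prove $\psi_j\ge2$ by induction, starting from $\psi_1=2$. Assume that $\psi_j\ge2$, and consider an index $i$ with $w_{ji}<\frac12$. If $w_{ji}\ge-1$, then $\phi(\psi_j+w_{ji}/a)=1$, so the first two terms of (8) sum to less than $-\frac12$. If $w_{ji}<-1$, they sum to less than $-1$. In both cases $\nu_{ji}<-\frac14$.

There are thus at most $16\cdot10^{-6}N\le N/4$ such indices. All the other indices have $\sigma(w_{ji})=1$, so $\psi_{j+1}\ge12\cdot\frac34-7=2$. ∎

**Proof of Lemma 7.** Condition on the internal randomness of the method. Pad the run to $qJ-1$ queries, and treat the output as query number $qJ$, with an arbitrary index. Let $j(t)=\lceil t/q\rceil$.

We define an auxiliary run, with queries $(i_t,x_t)$. Put $S_0=\emptyset$ and

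$$S_t=S_{t-1}\cup\{(j,i_t):j\le j(t)\}.$$

At time $t$, expose the vectors indexed by $S_t$. Answer the query using the formula for $f_{i_t}$ with every unexposed vector replaced by zero.

In this run, $x_t$ is determined by the vectors exposed before time $t$. Conditionally on them, the remaining vectors are still independent and uniform. For $(j,i)\notin S_{t-1}$, the conditional mean of $w_{ji}(x_t)^2$ is thus $N/m$ times the squared norm of block $(j,i)$ of $x_t$.

Let $\mathcal A$ be the event that $|w_{ji}(x_t)|<\frac14$ whenever $t\le qJ$, $\|x_t\|<2R$ and $(j,i)\notin S_{t-1}$. Markov's inequality and a union bound give

$$\mathbb P(\mathcal A^c)\le qJ\cdot\frac{16N\cdot4R^2}m\le\frac12 .$$

We claim that on $\mathcal A$ every auxiliary answer is the true answer. If $\|x_t\|\ge2R$, this holds because $\chi$ vanishes near $x_t$. Otherwise, the following facts hold in a neighborhood of $x_t$.

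- For $(j,i)\notin S_{t-1}$, we have $\sigma(w_{ji})=0$. So the replacement changes none of the $\psi_j$.
- For $j\le j(t)$, the vector $u_{ji_t}$ is exposed. So the $j$th term of $k_{i_t}$ is unchanged.
- For $j\ge j(t)$, the set $S_{t-1}$ contains at most $q-1\le N/2$ pairs of level $j$. So $\psi_{j+1}\le-1$.
- For $j>j(t)$, we therefore have $\psi_j\le-1$ and $|w_{ji_t}|<\frac14$. So the $j$th term of $k_{i_t}$ vanishes, both before and after the replacement.

This proves the claim. By induction on $t$, the true run and the auxiliary run coincide on $\mathcal A$.

On that event, the output $x_{qJ}$ satisfies either $\|x_{qJ}\|\ge2R$ or, by the third fact, $\psi_{J+1}(x_{qJ})\le-1$. In both cases, Lemma 6 gives $\|\nabla f(x_{qJ})\|>10^{-3}$. ∎
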